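# GENERIC ESCAPE FROM CRITICAL MULTIPLIERS BY NEWTON'S METHOD FOR THE PRIMAL-DUAL AUGMENTED LAGRANGIAN

Claude

*Autonomous unpublished manuscript*

**Abstract**

The primal-dual augmented Lagrangian of Gill and Robinson is a family of functions indexed by a weight $\nu$. The Newton equations of its members differ only in the multiplier at which the Lagrangian Hessian is evaluated, and the difference vanishes at a solution. We show that it can nevertheless decide the rate of convergence. We consider smooth equality-constrained problems, one full Newton step per multiplier update, and a penalty parameter equal to the $\tau$th power of the optimality residual, with $1/2<\tau<1$. The value $\nu=-1$ gives stabilized SQP, which can converge linearly to a critical multiplier. Under nondegeneracy conditions on the constraint curvature, all but finitely many values of $\nu$ behave differently: from a set of starting points of density one at a critical multiplier, the iterates converge superlinearly to a noncritical one. If the critical multiplier is simple (one critical direction, with nondegenerate constraint curvature) and $\tau>4/5$, this holds for every $\nu>-1$. For $\nu\ge0$, every convergent sequence of iterates with positive-definite Hessians converges R-superlinearly, provided that the limit multiplier is noncritical or simple.

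**Key words.** Augmented Lagrangian methods, primal-dual methods, stabilized SQP, degenerate constraints, critical multipliers, superlinear convergence.

**AMS subject classifications.** 49M15, 49M37, 65K05, 90C30

## 1. Introduction

This paper concerns the local behavior of Newton's method for the problem

$$\text{(NEP)}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\;\; f(x)\quad\text{subject to}\quad c(x)=0,$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have four continuous derivatives. No constraint qualification is assumed, so the Lagrange multipliers at a solution may form an affine set of positive dimension.

A multiplier is *critical* if the reduced Hessian of the Lagrangian is singular there. Critical multipliers usually form a thin subset of the multiplier set. Izmailov and Solodov [12, 14] found that Newton-type methods nevertheless tend to converge to them, and that convergence is then only linear. The stabilized sequential quadratic programming (SQP) method of Wright [16] and Hager [8] converges superlinearly when started near a noncritical multiplier [13] (see [9] for a recent extension), and there is a similar result for the method of multipliers [10]. Stabilization does not remove the attraction, however. Building on work of Griewank [7], Izmailov, Kurennoy and Solodov [11] showed under a 2-regularity condition that a class of perturbed Newton methods, including a form of stabilized SQP, is attracted to critical solutions from a starlike domain. The known remedies add something to the iteration, such as extrapolation or overrelaxation (see [2]), or the separate adjustment of the dual iterates devised by Fischer, Izmailov and Scheck [1].

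Gill and Robinson [4] embedded several penalty functions in one primal-dual family with a parameter $\nu$. They showed that the Newton equations of all members have a common form, in which $\nu$ appears only in the multiplier argument of the Lagrangian Hessian. Later algorithms based on this function replace that argument by the current dual iterate, and so obtain stabilized SQP steps [3, 5].

We ask whether anything is lost in this replacement. It turns out that the discarded term repels the iterates from critical multipliers. With one Newton step per multiplier update, and with the penalty parameter equal to the $\tau$th power of the residual ($1/2<\tau<1$), we prove three results.

1. Let $\bar y$ be a critical multiplier of any multiplicity that satisfies two conditions on the constraint Hessians. These are generic when the Jacobian is nonzero and lacks full row rank. For all but finitely many $\nu$, the starting points that give superlinear convergence to a noncritical multiplier have density one at the critical solution (Theorem 4.1).
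2. If $\bar y$ is simple (Definition 2.1) and $\tau>4/5$, the same holds for every $\nu>-1$ (Theorem 5.1). This is false for $\nu=-1$.
3. If $\nu\ge0$, a convergent sequence with positive-definite Hessians is R-superlinearly convergent whenever its limit multiplier is noncritical or simple (Theorem 5.2). This is false for $\nu$ equal to or slightly greater than $-1$.

The iteration solves one linear system per step, and uses no rank estimate or test for criticality. We know of no earlier result of this kind for an unmodified Newton iteration on a penalty function.

Section 2 defines the iteration and examines a model problem. Section 3 collects estimates for a single step. Critical multipliers of arbitrary multiplicity are treated in Section 4, and simple ones in Section 5.

### 1.1. Notation and Terminology

Norms are Euclidean. We write $g$ for the gradient of $f$, $J$ for the Jacobian of $c$, and $H_i$ for the Hessian of $c_i$. The Lagrangian is $\mathcal L=f-y^Tc$, and $H(x,y)$ is its Hessian in $x$. The point $x^*$ is feasible and has at least one Lagrange multiplier. We put $J_*=J(x^*)$, $\mathcal R=\operatorname{range}J_*$, $\mathcal N=\operatorname{null}J_*^T$, and

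$$W(w)=\sum_i w_iH_i(x^*),\qquad c''[v,v']=\big(v^TH_i(x^*)v'\big)_{i=1}^m .$$

The symbol $\lesssim$ denotes an inequality up to a constant factor, and $\asymp$ means that both $\lesssim$ and $\gtrsim$ hold. A subscript $+$ refers to the next iterate. Throughout, $1/2<\tau<1$ and

$$\beta=1+\nu,\qquad \gamma=(1-\tau)(2\tau-1),\qquad \lambda=\frac{2-\tau}{1+\tau}.$$

Note that $\tau(3-2\tau)=1+\gamma>1$ and $\max(\tfrac12,2-2\tau)<\lambda<1$.

## 2. The Newton Iteration

The function introduced in [4] is

$$\mathcal M(x,y;y_e,\mu,\nu)=f(x)-c(x)^Ty_e+\frac1{2\mu}\|c(x)\|^2+\frac{\nu}{2\mu}\|c(x)+\mu(y-y_e)\|^2 .$$

Let $y_e$ be the current dual iterate $y$. By [4, Lemma 3.1], the Newton equations for $\nu\neq0$ are equivalent to

$$\begin{pmatrix}H(x,\,y-\beta c/\mu)&J^T\\ J&-\mu I\end{pmatrix}\begin{pmatrix}p\\-q\end{pmatrix}=-\begin{pmatrix}g-J^Ty\\ c\end{pmatrix}. \tag{2.1}$$

We use (2.1) for every real $\nu$. The value $\nu=-1$ gives stabilized SQP, and $\nu=1$ is the choice made for the algorithms of [4]. For $\nu=0$, $p$ is the Newton step for the Hestenes-Powell function, and we obtain a diagonalized multiplier method of the kind studied by Tapia [15].

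---

**Algorithm 2.1.** Primal-Dual Newton Iteration
INPUT: $(x_0,y_0)$
**for** $k=0,1,\dots$ **do**
  $r_k\leftarrow\|(g(x_k)-J(x_k)^Ty_k,\;c(x_k))\|$; **if** $r_k=0$ **then stop**;
  Solve (2.1) at $(x_k,y_k)$ with $\mu=\mu_k=r_k^\tau$;
  $(x_{k+1},y_{k+1})\leftarrow(x_k+p,\;y_k+q)$;
**end for**

---

Since $\|c\|/\mu\le r^{1-\tau}$, the term that depends on $\nu$ tends to zero with the residual. The step exists if and only if

$$B=H(x,\,y-\beta c/\mu)+J^TJ/\mu$$

is nonsingular. For $\nu>0$, $\nabla^2\mathcal M$ is positive definite if and only if its Schur complement $B$ is. For $\nu=0$, $B$ is the Hessian of the Hestenes-Powell function.

### 2.1. Critical multipliers

The critical subspace of a multiplier $\bar y$ is

$$\mathcal C=\{v:\ J_*v=0,\ \ H(x^*,\bar y)v\in\operatorname{range}J_*^T\},$$

and $\bar y$ is critical if $\mathcal C\ne\{0\}$. A symmetric matrix is *nonsingular on* $\mathcal C$ if its bilinear form restricted to $\mathcal C$ is nondegenerate. Let $a(v)$ and $b(v)$ be the orthogonal projections of $c''[v,v]$ onto $\mathcal N$ and $\mathcal R$, respectively.

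**Definition 2.1.** A critical multiplier is *simple* if $\mathcal C$ is spanned by one vector $v$, $a(v)\neq0$, and either $b(v)\ne0$ or $J_*=0$.

The first two requirements say that the determinant of the reduced Hessian, as a function on the multiplier set, has a nonzero gradient at $\bar y$.

We say that the iteration converges *rapidly* if it is well defined and either terminates, or converges with Q-order at least $2-\tau$ and two-step Q-quadratically.

**Definition 2.2.** Algorithm 2.1 *escapes* from $\bar y$ if the following holds for almost every direction $(\hat x,\hat y)$. For all sufficiently small $\epsilon>0$, the iteration started at $(x^*,\bar y)+\epsilon(\hat x,\hat y)$ converges rapidly to a point $(x^*,y_\epsilon)$, where $y_\epsilon$ is a noncritical multiplier.

By dominated convergence, the starting points with this behavior then have Lebesgue density one at $(x^*,\bar y)$. The rate constants may depend on the starting point.

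### 2.2. A model problem

Let $f(x)=c(x)=\frac12x^2$. Every real number is a multiplier, and $\bar y=1$ is a simple critical multiplier. With $\ell=1-y$, $s=x^2/(2\mu)$ and $u=\ell/s$, we have $B=(u+\beta+2)s$ and

$$x_+=\frac{\beta+1}{u+\beta+2}\,x,\qquad \ell_+=\frac{(u+1)(u+\beta)}{u+\beta+2}\,s. \tag{2.2}$$

If $\ell=O(x)$, then $s\asymp|x|^{2-2\tau}$ and $u$ is small. For $\beta=0$ the step roughly halves $x$ and $\ell$. For $\beta>0$ it makes $\ell_+$ of order $s$, which is much larger than $|x|$. This jump is the mechanism behind our theorems. The next result shows that their restrictions on $\nu$ cannot be dropped.

**Proposition 2.1.** *For the model problem, the iterates converge linearly to $(0,1)$, with $B>0$ at every step,*

- **(i)** *from a set of density one at $(0,1)$, if $\nu=-1$;*
- **(ii)** *from a nonempty open set, if $\nu+1$ is positive and sufficiently small.*

**Proof.** (i) Fix $\lambda'\in(\lambda,1)$. If $|\ell|\le|x|^{\lambda'}$ and $x\neq 0$ is small, then $|u|=2|\ell|r^\tau/x^2\lesssim|x|^{(1+\tau)(\lambda'-\lambda)}$. By (2.2), both $x$ and $\ell$ are multiplied by $\frac12+o(1)$, and the inequality $|\ell|\le|x|^{\lambda'}$ persists.

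(ii) If $u$ lies in a compact subset of $(0,\infty)$ and $(x,\ell)\to0$, then $x=o(\ell)$ and $r=(1+o(1))\ell|x|$. Hence $u_+=(1+o(1))\phi_\beta(u)$, where $\phi_\beta(u)=u(\ell_+/\ell)^{1+\tau}(x_+/x)^{\tau-2}$. As $\beta\to0$, the function $\phi_\beta(\beta w)/\beta$ converges locally uniformly to

$$\psi(w)=2^{1-2\tau}(1+w)^{1+\tau}w^{-\tau}.$$

This map has a positive fixed point $w_*$, with $\psi'(w_*)=(w_*-\tau)/(w_*+1)\in(-1,1)$. So $\psi$ maps a short compact interval $I$ around $w_*$ into its interior. For small $\beta$ and small $(x,\ell)$, the condition $u\in\beta I$ therefore persists, with $x_+/x$ close to $\frac12$ and $\ell_+/\ell$ close to $2^{-\lambda}$. ∎

## 3. Estimates for a Single Step

Fix a multiplier $\bar y$. The iteration is unaffected by a translation of $x$, by an orthogonal transformation of the constraints, and by the replacement of $(f,y)$ with $(f-\bar y^Tc,\,y-\bar y)$. We may therefore assume that $(x^*,\bar y)=0$ and $c=(c_R,c_N)$, where $J_R(0)$ has full row rank and $J_N(0)=0$. The multipliers are the vectors with $y_R=0$, so $z=(x,y_R)$ measures the distance to $\{x^*\}$ times the multiplier set. Put

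$$K=K(y_N)=\begin{pmatrix}H(0,(0,y_N))&-J_R(0)^T\\-J_R(0)&0\end{pmatrix},$$

and let $\sigma$ be its smallest singular value. The multiplier $(0,y_N)$ is critical exactly when $\sigma=0$. Since $\nabla_z\mathcal L=Kz+O(\|z\|^2)$ and $c_N=O(\|z\|^2)$,

$$r=\|Kz\|+O(\|z\|^2). \tag{3.1}$$

Let $d=z_+-z=(p,q_R)$. Elimination of $q_N=-(c_N+J_Np)/\mu$ from (2.1) gives the equivalent forms

$$(K+E)d=-Kz-h,\qquad (K+E)z_+=Ez-h, \tag{3.2}$$

where

$$E=\nabla_z^2\mathcal L-K+\operatorname{diag}\Big(\frac{\beta\sum_ic_iH_i(x)+J_N^TJ_N}{\mu},\,-\mu I\Big),\qquad h=\nabla_z\mathcal L-Kz+\frac1\mu\begin{pmatrix}J_N^Tc_N\\0\end{pmatrix}.$$

The second block row of (2.1) also gives

$$c_R(x_+)=-\mu q_R+\tfrac12c_R''[p,p]+o(\|p\|^2). \tag{3.3}$$

When $\bar y$ is critical we split along the null space of $K(0)$, as is usual for singular equations [7, 11]. Let $V=V(y_N)$ be a smooth orthonormal basis of the invariant subspace of $K$ for the eigenvalues near zero. Write $V(0)=V_0=\binom UY$; the columns of $U$ are a basis of $\mathcal C$. Put

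$$\ell=V^TKV=-U^TW(y_N)U+O(\|y_N\|^2),\qquad t=V^Tz.$$

A subscript $\perp$ denotes the component orthogonal to $V$. If $E$ is small, the block of $K+E$ on that component has a bounded inverse. Its Schur complement, which we call the *pivot*, is $\Pi=\ell+V^TEV+O(\|E\|^2)$. The step exists if and only if $\Pi$ is nonsingular, and an equation $(K+E)\zeta=\phi$ implies

$$\Pi V^T\zeta=V^T\phi+O(\|E\|\,\|\phi_\perp\|),\qquad \|\zeta_\perp\|\lesssim\|\phi_\perp\|+\|E\|\,\|V^T\zeta\|. \tag{3.4}$$

Finally, define

$$e=\frac{\|c\|+\|z\|^2}{\mu}+\mu,\qquad \bar s=\frac{\|z\|^2}{\mu}+\|z\|,\qquad D=\max(\|z\|,\|z_+\|).$$

Estimates for a step are understood to apply when both of its endpoints are near the origin. If $D\lesssim\|z\|$, part (b) below shows that this holds for the second endpoint when it holds for the first.

**Lemma 3.1.** *At points near the origin with $0<\|z\|^2\lesssim r$, the following hold.*

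- **(a)** $\|z_\perp\|\lesssim\|Kz\|\lesssim r$, $\ \|E\|\lesssim e$, $\ \|h\|\lesssim\bar s\|z\|$, *and* $\ \bar s\lesssim e\lesssim(\|c\|+\|z\|^2)^{1-\tau}+\mu\lesssim r^{1-\tau}$.
- **(b)** *If the step exists, then*
$$\|Kz_+\|\lesssim eD,\quad \|q_N\|\lesssim\|z\|D/\mu,\quad \|c_+\|\lesssim D^2+\mu D,\quad r_+\lesssim(e+\|q_N\|+D)D .$$
*If also $D\lesssim\|z\|+\mu$, then $\|q_N\|\lesssim e$ and $r_+\lesssim eD$.*
- **(c)** *If $e/\sigma$ is sufficiently small, then the step exists, $\|z_+\|\lesssim(e/\sigma)\|z\|$, and $r_+\lesssim(e/\sigma)r$.*
- **(d)** *If $\|\Pi^{-1}\|\lesssim1/(\|\ell\|+e)$, then*
$$\|d\|\lesssim\|z_\perp\|+\frac{\|\ell\|+\bar s}{\|\ell\|+e}\|z\|\lesssim\|z\|,\qquad r_+\lesssim er+(\|\ell\|+\bar s)\|z\| .$$

**Proof.** Part (a) follows from (3.1) and the inequalities $\|J_N\|\lesssim\|z\|\le e$ and $\|c\|+\|z\|^2\lesssim r$. By (3.1) and (3.2),

$$\|Kz_+\|\lesssim e\|d\|+\bar s\|z\|,\qquad r_+\lesssim\|Kz_+\|+\|q_N\|D+D^2 .$$

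Together with (3.3) and the formula for $q_N$, these prove (b). In (c) we have $\|(K+E)^{-1}\|\le2/\sigma$, so the second equation of (3.2) bounds $z_+$. The bound on $r_+$ follows from (b) and $\sigma\|z\|\lesssim r$. For (d), apply (3.4) to the first equation of (3.2), and insert the resulting bound on $d$ in the display above. ∎

The next lemma is the usual argument for noncritical multipliers (compare [13]), with the dependence on $\sigma$ made explicit.

**Lemma 3.2.** *There is a $\delta_0>0$ with the following property. If a point near the origin satisfies $\|z\|+r^{1-\tau}\le\delta_0\sigma$ with $\sigma>0$, then the iteration from that point converges rapidly to $x^*$ and a noncritical multiplier. The total change in $y_N$ is $o(\sigma)$.*

**Proof.** Give the point the index $0$. Suppose that $\sigma_k\ge\sigma_0/2$, $\|z_k\|\le\|z_0\|$ and $r_k\le r_0$. Then (3.1) gives $r_k\asymp\|K_kz_k\|\gtrsim\sigma_0\|z_k\|\ge\|z_k\|^2$. For small $\delta_0$, Lemma 3.1 gives $\|z_{k+1}\|\le\|z_k\|$, $r_{k+1}\le r_k/2$, and

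$$r_{k+1}\lesssim r_k^{2-\tau}/\sigma_0,\qquad \|q_{N,k}\|\lesssim r_k^{2-\tau}/\sigma_0^2\lesssim r_k^\tau .$$

The total change in $y_N$ is thus $O(r_0^\tau)=o(\sigma_0)$, which closes the induction.

Now let constants depend on $\sigma_0$. The distance to the limit is comparable to $r_k$, so the Q-order is at least $2-\tau$. Lemma 3.1(b) gives $\|c_{k+1}\|\lesssim r_k^{1+\tau}$, and hence $r_{k+2}\lesssim r_k^{1+\tau}r_{k+1}^{1-\tau}+r_{k+1}^{1+\tau}\lesssim r_k^2$. ∎

## 4. Escape from a Critical Multiplier

In this section the starting point is $\epsilon(\hat x,\hat y)$, and the estimates refer to $\epsilon\to0$ for a fixed direction.

Suppose that $W(w)$ is nonsingular on $\mathcal C$ for some $w\in\mathcal R$. Then, for almost every direction, $\hat W=W(J_*\hat x)$ is nonsingular on $\mathcal C$, and we may define

$$\hat t=(U^T\hat WU)^{-1}U^T\hat W\hat x,\qquad \hat g=\hat W(\hat x-U\hat t),\qquad \hat q=Y\hat t-\hat y_R .$$

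Adding $Ut'$ to $\hat x$ adds $t'$ to $\hat t$. Hence, for almost every direction, $\hat t$ avoids any prescribed null set. Since $\hat t$ does not depend on $\hat y_R$, the matrix $W(\hat q)$ is also nonsingular on $\mathcal C$ for almost every direction.

**Lemma 4.1.** *Let $\beta\neq0$ and $\hat t\ne0$, and let $\hat W$ and $W(\hat q)$ be nonsingular on $\mathcal C$. Then the first two steps exist for small $\epsilon$. With $\chi=\epsilon^2/\mu_1$,*

$$z_2=\epsilon V_0\hat t+o(\epsilon),\qquad c_R(x_2)=o(\epsilon^2),\qquad r_2\lesssim\epsilon(\epsilon+\chi),$$

$$y_{N,2}=O(\epsilon)-\tfrac12\chi\big(a(U\hat t)+o(1)\big).$$

*If $\hat g\neq0$, then $\chi=o(\epsilon)$. If $\hat g=0$, then $\chi\asymp\epsilon^{2-\tau-\tau^2}$.*

**Proof.** As $J_*\hat x\ne0$, we have $r_0\asymp\epsilon$. Put $\omega=\beta\epsilon/\mu_0$, so that $|\omega|\asymp\epsilon^{1-\tau}$. At the first step,

$$E=\omega\operatorname{diag}(\hat W,0)+O(\epsilon^\tau),\qquad h=O(\epsilon^2),\qquad \Pi=\omega\big(U^T\hat WU+o(1)\big).$$

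Write $z_1=\epsilon V\hat t+z'$. By (3.2), $(K+E)z'=\epsilon\omega(\hat g,0)+O(\epsilon^{1+\tau})$. Since $U^T\hat g=0$, (3.4) gives $\|z'\|\lesssim\epsilon^{2\tau}+\epsilon^{2-\tau}\|\hat g\|=o(\epsilon)$. Therefore

$$\|Kz_1\|=(1+o(1))\,\epsilon|\omega|\,\|\hat g\|+O(\epsilon^{1+\tau}).$$

Also $q_N=O(\epsilon^{2-\tau})$, and (3.3) gives $c_R(x_1)=-\mu_0\epsilon(\hat q+o(1))$. Thus $r_1\asymp\epsilon^{2-\tau}$ if $\hat g\neq0$, and $r_1\asymp\epsilon^{1+\tau}$ otherwise. This proves the assertions about $\chi$.

In both cases $\mu_1\lesssim\epsilon^{\tau(2-\tau)}$, so $\mu_1^2=o(\epsilon^{1+\tau})$. Hence $e_1\asymp\epsilon^{1+\tau}/\mu_1$, and each of $\mu_1$, $\chi$ and $\epsilon$ is $o(e_1)$. The second pivot is

$$\Pi=-\frac{\beta\mu_0\epsilon}{\mu_1}\big(U^TW(\hat q)U+o(1)\big).$$

Lemma 3.1(d) now gives

$$\|d\|\lesssim r_1+\epsilon(\epsilon+\chi)/e_1\lesssim\epsilon^{1+\tau-\tau^2},\qquad r_2\lesssim e_1r_1+\epsilon(\epsilon+\chi).$$

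Here $e_1r_1=o(\epsilon^2)$, $\|d\|=o(\epsilon)$ and $\mu_1\|d\|\lesssim\epsilon^{2+\gamma}$. The remaining assertions follow from (3.3) and $q_N=-(c_N+J_Np)/\mu_1$. ∎

**Theorem 4.1.** *Let $\bar y$ be a critical multiplier, and let $1/2<\tau<1$. Assume that*

- **(i)** *$W(a(v))$ is nonsingular on $\mathcal C$ for some $v\in\mathcal C$; and*
- **(ii)** *either $\mathcal C=\mathbb R^n$, or there is an $\hat x$ such that $\hat W=W(J_*\hat x)$ is nonsingular on $\mathcal C$ and $\hat W\hat x\notin\hat W\mathcal C$.*

*Then Algorithm 2.1 escapes from $\bar y$ for all but finitely many real $\nu$. If the matrix in* (i) *is positive definite on $\mathcal C$, then no $\nu>-1$ is exceptional.*

**Proof.** For a vector $\hat t$, put $v=U\hat t$, $a=a(v)$ and $b=b(v)$. Define matrices $S$, $A$ and $G$ by

$$S=U^TW(a)U,\qquad At'=c_N''[v,Ut'],\qquad G=\tfrac12\beta S+A^TA .$$

Then $A\hat t=a$ and $S\hat t=A^Ta$, so $G\hat t=\frac12(\beta+2)A^Ta$. Consider the following polynomial in $(\beta,\hat t)$:

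$$\beta(\beta+1)(\beta+2)\big(\beta\|b\|^2+(\beta+1)^3\|a\|^2\big)\det S\,\det G. \tag{4.1}$$

At the vector supplied by (i), it has finitely many roots $\beta$, and none is positive if $S$ is positive definite. Fix any other $\beta$. Then (4.1) is nonzero for almost every $\hat t$.

Under the second alternative in (ii), $\hat g$ is a nonzero rational function of $\hat x$. By Lemma 4.1, for almost every direction (4.1) is nonzero and

$$z_2=\epsilon V_0\hat t+o(\epsilon),\qquad y_{N,2}=O(\epsilon),\qquad c_R(x_2)=o(\epsilon^2),\qquad r_2\asymp\epsilon^2. \tag{4.2}$$

The lower bound on $r_2$ holds because $a\ne0$. If $\mathcal C=\mathbb R^n$, then $J_*=0$ and $K(0)=0$. In that case the starting point itself satisfies (4.2) with $\hat t=V_0^T\hat x$, and we give it the index $2$.

*The jump.* Put $\sigma_*=\epsilon^2/\mu_2\asymp\epsilon^{2-2\tau}$. At iterate $2$,

$$e\asymp\sigma_*,\qquad \Pi=\sigma_*(G+o(1)),\qquad V^Th=\tfrac12\sigma_*\epsilon\,(A^Ta+o(1)).$$

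By (3.2) and (3.4), $d=-z_2/(\beta+2)+o(\epsilon)$. With $\theta=(\beta+1)/(\beta+2)$, this gives

$$z_3=\theta z_2+o(\epsilon),\qquad y_{N,3}=-\frac{\sigma_*}2\Big(\frac{\beta}{\beta+2}a+o(1)\Big),\qquad \ell_3=\frac{\sigma_*}2\Big(\frac\beta{\beta+2}S+o(1)\Big).$$

Hence $\sigma_3\asymp\sigma_*$. It remains to reach the region of Lemma 3.2. We shall see that $e=o(\sigma_*)$ at each of the next three steps. These steps therefore exist, reduce $\|z\|$, and change $y_N$ by $o(\sigma_*)$. In particular $\|z\|=o(\sigma)$, so the hypothesis of Lemma 3.1 continues to hold.

*Iterate 3.* By (3.1) and Lemma 3.1(b), $r_3\asymp\sigma_*\epsilon$. By (3.3),

$$c_R(x_3)=\tfrac12\epsilon^2\big((1-\theta)^2b+o(1)\big),\qquad c_N(x_3)=\tfrac12\epsilon^2\big(\theta^2a+o(1)\big).$$

Thus $\mu_3\asymp\epsilon^{1+\gamma}$, $e_3\asymp\epsilon^{1-\gamma}=o(\sigma_*)$, and $\|z_4\|\lesssim\epsilon^{2\tau-\gamma}=o(\epsilon)$. Multiplying the second equation of (3.2) by $z_3^T$ gives

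$$z_3^TKz_4=\frac{\epsilon^4\theta^2}{2\mu_3(\beta+2)^2}\Big(\beta\|b\|^2+(\beta+1)^3\|a\|^2+o(1)\Big).$$

So $\|Kz_4\|\asymp e_3\epsilon$. The step changes $K$ by $O(e_3)$, and therefore $r_4\asymp\epsilon^{2-\gamma}$.

*Iterates 4 and 5.* As $\|c_4\|\lesssim\epsilon^2$, we obtain $e_4\lesssim\sigma_*\epsilon^{\tau\gamma}$. Both $\|z_4\|$ and $\mu_4$ are $O(\epsilon^{2\tau-\gamma})$, so Lemma 3.1(a)–(c) gives

$$e_5\lesssim\epsilon^{(2-2\tau)(2\tau-\gamma)}\asymp\sigma_*\epsilon^{2\tau\gamma}.$$

Unless the iteration has terminated, Lemma 3.1(c) yields $r_6\lesssim\epsilon^{2+(3\tau-1)\gamma}=o(\epsilon^2)$. Hence $\|z_6\|+r_6^{1-\tau}=o(\sigma_6)$, and Lemma 3.2 applies. ∎

Fix $H(x^*,\bar y)$ and a nonzero $J_*$ without full row rank. Conditions (i) and (ii) then hold for all constraint Hessians outside a proper algebraic set. Indeed, for fixed $v$ and $\hat x$ they fail only on an algebraic set. They can be satisfied when $W$ equals $I$ at one unit vector in each of $\mathcal R$ and $\mathcal N$, and vanishes on the orthogonal complement of these two vectors.

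## 5. Simple Critical Multipliers

Now let $\bar y$ be simple and $\beta>0$. Then $t$, $\ell$ and $\Pi$ are scalars, and $\sigma=|\ell|$. Write $v=U$, $a=a(v)$ and $b=b(v)$, so that $\nabla\ell(0)=-a$.

If $\|z_\perp\|$ exceeds a small fixed multiple of $\|z\|$, then $r\gtrsim\|z\|$. Otherwise $\|c_N\|\gtrsim\|z\|^2$, because $a\neq0$. Thus Lemma 3.1 applies at every point near the origin with $z\ne0$, and

$$r\asymp|\ell t|+\|z_\perp\|+\|z\|^2. \tag{5.1}$$

The definition of $E$ gives

$$\Pi=\ell+\frac{\beta\,b^Tc_R+\beta\,a^Tc_N+\|J_Nv\|^2}{\mu}+O(\|z\|+\mu)+o(e). \tag{5.2}$$

### 5.1. Reduction to the model problem

Fix a sufficiently small $\delta>0$. Call a point *slow* if $0<\mu\le\delta^2\|z\|$, and *aligned* if

$$b^Tc_R\ge\tfrac12\|b\|\,\|c_R\|-\delta\|z\|^2 .$$

If $J_*=0$, every point is aligned. Unless stated otherwise, implied constants are independent of $\delta$, and $o(1)$ refers to points that approach the origin with $\delta$ fixed. At a slow point define

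$$s=\frac{\|a\|^2t^2}{2\mu},\qquad u=\frac\ell s,\qquad \theta=\frac{V^Tz_+}{t}.$$

**Lemma 5.1.**

- **(a)** *If a step has $\mu\le\delta^2D$, then the new point is aligned.*
- **(b)** *A step from a slow point satisfies*
$$q_N=-\frac{t^2}{2\mu}\big((2\theta-1)a+o(1+|\theta|)\big),\qquad \ell_+=\ell+s\big(2\theta-1+o(1+|\theta|)\big). \tag{5.3}$$
- **(c)** *At a slow aligned point, $\Pi=(u+\kappa+2)s$ for some $\kappa\ge\beta-O(\delta)$ with $e\asymp(\kappa+1)s$. If $\Pi\ne0$, then*
$$\theta=(1+O(\delta))\frac{\kappa+1}{u+\kappa+2},\qquad \|z_+\|=(1+o(1))|\theta|\,\|z\|. \tag{5.4}$$

**Proof.** If $\mu\le\delta^2D$, then $\|z_\perp\|\lesssim r=o(D)$, and the component of $z_+$ orthogonal to $V$ is $O(eD)$. With $\Delta=V^Td$, we have $p=\Delta v+o(D)$ and $D^2\lesssim\Delta^2+\|z_+\|^2$. By (3.3), $c_R(x_+)=\frac12\Delta^2b+O(\delta^2D^2)$. For $b\ne0$ it follows that

$$b^Tc_R(x_+)-\tfrac12\|b\|\|c_R(x_+)\|\ge\tfrac14\|b\|^2\Delta^2-O(\delta^2)(\Delta^2+\|z_+\|^2)\ge-\delta\|z_+\|^2 .$$

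This proves (a). At a slow point, $x=tv+o(|t|)$, so $c_N=\frac12t^2(a+o(1))$ and $J_Nv=t(a+o(1))$. This proves (b).

At a slow point we also have $\|z\|+\mu=O(\delta^2s)$ and $e\asymp s+\|c_R\|/\mu$. Define $\kappa$ by $\Pi=(u+\kappa+2)s$. Alignment and (5.2) give

$$e\gtrsim\kappa s\ge(\beta-O(\delta))s+\tfrac14\beta\|b\|\,\|c_R\|/\mu ,$$

which proves the assertions about $\kappa$. Next, $V^Th=(1+O(\delta))st$. Applying (3.4) to the second equation of (3.2) gives $\Pi\theta=(\kappa+1)s+O(\delta e)$, which is the first formula in (5.4). The second follows because $e/|\theta|\lesssim|\ell|+e=o(1)$, so that the orthogonal component of $z_+$ is negligible. ∎

Thus a slow aligned step is approximately a step (2.2) of the model problem, with $\beta$ replaced by a number $\kappa$ that is essentially no smaller. The next lemma connects such steps with Lemma 3.2.

**Lemma 5.2.** *For every $C>0$, the following holds near the origin. If $0<r^{1-\tau}\le C|\ell|$ and the step exists with $\|z_+\|\le C\|z\|$, then the iteration converges rapidly to $x^*$ and a multiplier at which $\ell$ is nonzero and has its original sign.*

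**Proof.** Let constants depend on $C$. We have $\|z\|\lesssim r/|\ell|\lesssim\mu$. By Lemma 3.1, $\|q_N\|\lesssim\mu=o(|\ell|)$, $r_+\lesssim r$, and $\|c_+\|+\|z_+\|^2\lesssim\mu^2$. Hence

$$e_+\lesssim\mu^{2-2\tau}=o(r^{1-\tau})=o(|\ell|).$$

The next step therefore exists, reduces $\|z\|$, changes $y_N$ by $o(|\ell|)$, and gives a residual $O(e_+\mu)=o(r)$. Lemma 3.2 then applies. ∎

**Lemma 5.3.** *Put $\beta_0=\min(\beta,1)$. Consider a slow aligned point sufficiently near the origin, with $u\ge-\beta_0/2$. Assume that either $\beta\ge1$ or $\|z\|^\lambda\le\delta\max(\ell,s)$. Then the iteration from this point converges rapidly to $x^*$ and a multiplier with $\ell>0$.*

**Proof.** Give the point the index $0$, and consider the iterates for as long as they are slow. At an aligned one with $u\ge-\beta_0/2$, Lemma 5.1 gives $\Pi\asymp|\ell|+e$ and $0<\theta\le1+O(\delta)$. The fraction in (5.4) increases with $\kappa$, so

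$$\frac{\ell_+}{s}\ge\frac{(u+1)(u+\beta_0)}{u+\beta_0+2}-O(\delta)\gtrsim1+|u|. \tag{5.5}$$

The next point is therefore aligned and has $\ell>0$.

If $\theta_k\ge\frac12$, then $\|c_{k+1}\|\lesssim\|z_{k+1}\|^2$. If iterate $k+1$ is slow, this gives $\kappa_{k+1}=O(1)$, and $\theta_{k+1}$ is at most a constant less than one. Hence every two consecutive slow steps reduce $\|z\|$ by a fixed factor, independent of $\delta$. Since $\|q_N\|\lesssim s\lesssim\|z\|^{2-2\tau}$, the iterates stay near the origin.

*Some iterate is not slow.* Suppose otherwise. We first find an $i\ge1$ with $\|z_i\|^\lambda\lesssim\delta\ell_i$. Under the second hypothesis, (5.5) shows that $i=1$ will do. Let $\beta\ge1$. A step from $k\ge1$ that decreases $\ell$ has $\|z_+\|\le0.55\|z\|$, by (5.3) and (5.4). By (5.5), it also has

$$\frac{\ell_+}{\ell}\ge(1-O(\delta))\frac{(u+1)^2}{u(u+3)}\ge\frac89-O(\delta)>0.55^{1/4}.$$

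So every step multiplies $\ell\|z\|^{-1/4}$ by at least $1-O(\delta)$. Since $\lambda>\frac12$ and $\|z_k\|$ decays geometrically, $\ell_k\|z_k\|^{-\lambda}\to\infty$, and $i$ exists.

By (5.1) and (5.3), $s_k\lesssim\|z_k\|^{2-\tau}\ell_k^{-\tau}$ and $\ell_{k+1}\ge\ell_k-2s_k$. As long as $\ell_k\ge\ell_i/2$, the sum of the $s_k$ from index $i$ onward is at most a constant times $\ell_i(\|z_i\|^\lambda/\ell_i)^{1+\tau}=O(\delta\ell_i)$. By induction, $\ell_k\ge\ell_i/2$ for all $k\ge i$. Then $\mu_k\gtrsim(\ell_i\|z_k\|)^\tau$, which contradicts slowness as $z_k\to0$.

*The first iterate that is not slow.* Consider the step that leads to it. If $e\le|\ell|$, then $\theta\asymp e/|\ell|$, and (5.5) gives $r_+\lesssim e\|z\|\lesssim\ell_+\|z_+\|$. If $e>|\ell|$, then $\|z_+\|\asymp\|z\|$, and hence $\mu\lesssim\mu_+$. In this case Lemma 3.1(d) and (5.5) give $r_+\lesssim o(r_+)+\ell_+\|z_+\|$. In both cases $r_+\lesssim\ell_+\|z_+\|$.

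Now drop the subscript and let constants depend on $\delta$. The point is aligned and has $\|z\|\lesssim\mu$, so $e\lesssim r^{1-\tau}\lesssim\ell$. By (5.2), $\Pi\ge\ell-O(\mu)-o(e)\ge\ell/2$. Lemma 3.1(d) gives $\|z_+\|\lesssim\|z\|$, and Lemma 5.2 completes the proof. ∎

### 5.2. Escape for every $\nu>-1$

The next theorem does not need condition (ii) of Theorem 4.1. In particular, it applies to simple critical multipliers of problems in which $f$ and $c$ are homogeneous quadratics.

**Theorem 5.1.** *Let $\bar y$ be a simple critical multiplier, $\nu>-1$, and $4/5<\tau<1$. Then Algorithm 2.1 escapes from $\bar y$. If $H(x^*,\bar y)$ is positive semidefinite on $\operatorname{null}J_*$, then the limit multipliers $y_\epsilon$ satisfy the second-order sufficient condition.*

**Proof.** For almost every direction we exhibit a slow aligned iterate with $u\ge-o(1)$ and $\|z\|^\lambda=o(\max(\ell,s))$. Lemma 5.3 then applies.

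*Case 1: $b\neq0$.* Lemma 4.1 applies, since $v^TW(b)v=\|b\|^2$. Iterate $2$ is aligned, and has $\|z_2\|\asymp\epsilon$ and $r_2\lesssim\epsilon^{3-2\tau}$. It is therefore slow, with $s_2\gtrsim\epsilon^{1-\gamma}$. Moreover,

$$\ell_2=O(\epsilon)+\tfrac12\chi\,\hat t^{\,2}(\|a\|^2+o(1)),$$

so $u_2\ge-o(1)$. If $\hat g\ne0$, then $s_2\asymp\epsilon^{2-2\tau}$. If $\hat g=0$, then $\ell_2\asymp\epsilon^{2-\tau-\tau^2}$. Both exponents are less than $\lambda$, the second because $\tau^2+2\tau>2$.

*Case 2: $J_*=0$.* Here $z=x$. If $n=1$ and $\hat x\ne0$, then $r_0\asymp\epsilon^2$, and the starting point itself is suitable.

Let $n>1$, and let $T$ be the third derivative of $\mathcal L(\cdot,0)$ at the origin. For almost every direction, $\hat x$ is not parallel to $v$, and

$$T[\hat x,v,v]\ne a^T\hat y,\qquad c''[\hat x,v]^Tc''[\hat x,\hat x]\neq0 .$$

(The last expression equals $\|a\|^2$ at $\hat x=v$.) Then $r_0\asymp\epsilon$. The block $-\mu I$ is absent, so $E=\epsilon T[\hat x]+O(\epsilon^{2-\tau})$ and $|\Pi|\asymp\epsilon$. Taylor expansion gives

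$$Ez-h=\tfrac12\epsilon^2T[\hat x,\hat x]+\frac{\beta+1}{\mu}J^Tc+O(\epsilon^3),\qquad |v^TJ^Tc|\asymp\epsilon^3 .$$

By (3.4), $\|z_1\|\asymp\epsilon$ if $T[\hat x,\hat x,v]\neq0$, and $\|z_1\|\asymp\epsilon^{2-\tau}$ otherwise. In both cases $\ell_1=O(\epsilon)$ and $r_1=O(\epsilon^2)$. Hence

$$\frac{\mu_1}{\|z_1\|}\lesssim\epsilon^{3\tau-2},\qquad |u_1|\lesssim\epsilon^{4\tau-3},\qquad \frac{\|z_1\|^\lambda}{s_1}\lesssim\epsilon^{\tau(5\tau-4)/(1+\tau)},$$

and all three tend to zero.

For the last assertion, let the columns of $Z$ be a basis of $\operatorname{null}J_*$ and put $m_R=\operatorname{rank}J_*$. The inertia of $K$ is

$$\operatorname{In}(K)=\operatorname{In}(Z^THZ)+(m_R,m_R,0) \tag{5.6}$$

(see [6]). At $y_\epsilon$, the zero eigenvalue of $K(0)$ has become positive and the other eigenvalues have kept their signs. Thus $Z^TH(x^*,y_\epsilon)Z$ is positive definite. ∎

### 5.3. Convergent sequences for $\nu\ge0$

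Proposition 2.1(ii) shows that linear convergence can survive in the exceptional set of Theorem 5.1. This does not happen for the members of the family that are meant to be minimized, as long as their Hessians are positive definite.

**Theorem 5.2.** *Let $\nu\ge0$ and $1/2<\tau<1$. Suppose that Algorithm 2.1 generates an infinite sequence converging to $(x^*,\bar y)$, with $B_k$ positive definite for all large $k$. If $\bar y$ is a noncritical or simple critical multiplier, then*

$$r_{k+1}=O\big(\max(r_k,r_{k-1},r_{k-2})^{1+\gamma}\big),$$

*and the iterates converge R-superlinearly.*

**Proof.** The noncritical case follows from Lemma 3.2, since $2-\tau\ge1+\gamma$. Let $\bar y$ be simple. The hypotheses of Lemma 5.3, and of Lemma 5.2 for any fixed $C$, must fail for all large $k$, because each lemma would give a noncritical limit.

The pivots are eventually positive. Indeed, the Schur complement of the block $-\mu I$ in $K+E$ is $B$, so $K+E$ is nonsingular with exactly $m_R$ negative eigenvalues. By (5.6), its block orthogonal to $V$ already has at least $m_R$.

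*Step 1. Along any subsequence with $\|z\|\lesssim\|z_+\|$ and $e^\tau=o(\|z_+\|^{1-\tau})$, we have $\mu_+=o(\|z_+\|)$.*

Otherwise $r_+\gtrsim D^{1/\tau}$ along a further subsequence. Since $(e+D)D=o(D^{1/\tau})$, Lemma 3.1(b) gives $r_+\lesssim\|q_N\|D$ and $e+D=o(\|q_N\|)$. The bounds $\|q_N\|\lesssim\|z\|D/\mu$ and $\|z\|^2/\mu\le e$ then imply $\mu=o(\|z\|)$ and $\|z\|=o(D)$.

So the point is slow, $|\theta|\to\infty$, and (5.3) gives $|\ell_+-\ell|\asymp\|q_N\|$. Also $|\ell|\lesssim e$, because $\|Kz_+\|\lesssim eD$. Consequently

$$r_+\lesssim|\ell_+|D\lesssim|\ell_+|\mu_+,$$

that is, $r_+^{1-\tau}\lesssim|\ell_+|$. Finally, $\|c_+\|\lesssim D^2\lesssim\mu_+^2$, so $e_+\lesssim\mu_+=o(|\ell_+|)$. By Lemma 3.1(c), Lemma 5.2 applies at the new point, a contradiction.

*Step 2. The ratio $\|z_k\|/\mu_k$ is bounded over the aligned iterates.*

Every late slow aligned iterate has $u<-\frac12$, since Lemma 5.3 fails. As $\Pi>0$ and $\kappa\ge1-O(\delta)$, (5.4) gives $\theta\ge\frac34$. Its successor is therefore aligned and satisfies $\|c\|\lesssim\|z\|^2$.

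Suppose that $\mu_k=o(\|z_k\|)$ along a subsequence of aligned iterates. Since $e^\tau\lesssim\mu^{1-\tau}$, Step 1 shows that their successors are eventually slow. At a slow aligned iterate with $\|c\|\lesssim\|z\|^2$, we have $e\lesssim\|z\|^{2-2\tau}$, so Step 1 applies again. By induction, all late iterates are slow and aligned, with $\kappa=O(1)$ and $u<-\frac12$.

Since $z_k\to0$, infinitely many steps have $\|z_+\|\le\|z\|$. At such a step (5.4) gives $u\ge-1-O(\delta)$, and so

$$\frac{\ell_+}{s}=\frac{(u+1)(u+\kappa)}{u+\kappa+2}+O(\delta)\ge-O(\delta).$$

Also $r_+\lesssim s\|z\|\lesssim|\ell|\,\|z\|\lesssim r$, which gives $s_+\gtrsim s$. Therefore $u_+\ge-O(\delta)>-\frac12$, a contradiction.

*Step 3. The rate.* Constants may now depend on $\delta$ and on the sequence. First,

$$\|z_{k+1}\|\lesssim\|z_k\|+\mu_k. \tag{5.7}$$

If not, then $\|z_k\|+\mu_k=o(\|z_{k+1}\|)$ along a subsequence. The new points are aligned by Lemma 5.1(a), and satisfy $\mu_{k+1}=o(\|z_{k+1}\|)$ by Step 1. This contradicts Step 2.

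If iterate $k$ is not slow, (5.7) gives $\|z_{k+1}\|\lesssim\mu_k$. If it is slow, its successor is aligned, and Step 2 gives $\|z_{k+1}\|\lesssim\mu_{k+1}$. Using (5.7) once more, we obtain $D_k\lesssim\mu_{k-1}+\mu_k$.

Put $\bar\mu_k=\max(\mu_{k-2},\mu_{k-1},\mu_k)$. Lemma 3.1 and (5.7) give, in turn,

$$\|c_k\|+\|z_k\|^2\lesssim\bar\mu_k^2,\qquad e_k\lesssim\bar\mu_k^{2-2\tau},\qquad r_{k+1}\lesssim e_kD_k\lesssim\bar\mu_k^{3-2\tau}.$$

This is the stated estimate, and it shows that $r_k$ has R-order at least $(1+\gamma)^{1/3}$. The same is true of the iterates, because $\|z_k\|\lesssim r_k^{1/2}$ and $\|q_{N,k}\|\lesssim r_k^{1-\tau}$. ∎

## 6. Conclusion

The exact Newton equations for the primal-dual augmented Lagrangian differ from those of stabilized SQP by the term $(1+\nu)\sum_ic_iH_i/\mu$. This term tends to zero with the residual, but near a critical multiplier it is as large as the other curvature in the critical directions. It upsets the cancellation $c_N+J_Np\approx0$ that keeps the dual iterates of stabilized SQP near the critical set. Under the hypotheses of Theorem 4.1 or 5.1, keeping it restores superlinear convergence from a set of starting points of density one, with no additional linear solve.

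The analysis is local, and concerns equality constraints and full steps. We have not treated inequality constraints, the acceptance of these steps by a line search, or the extension of Theorem 5.2 to critical multipliers that are not simple.
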